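# Hybrid LQG Mean Field Games with State-Dependent Switching and Stopping: Existence of Randomized Decentralized ε-Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-horizon linear quadratic Gaussian (LQG) game is considered between one major agent, which may switch a bounded number of times among finitely many modes, and a large population of minor agents of finitely many types, each of which may quit at any time. The agents are coupled through the major agent's state and the average state of the minor agents still present. Under the usual boundedness, independence and convexity assumptions, and continuity in time of the minor agents' control and exit weights, it is shown that for every $\epsilon>0$ there are decentralized strategies forming an $\epsilon$-Nash equilibrium for all sufficiently large populations. The strategies depend on $\epsilon$, use private randomization, and require the major agent's state and mode to be observed. A deviating agent may use full information to change its control and its switching or stopping times. No state-invariance condition, solvability of consistency equations, monotonicity, short horizon or nondegeneracy of the noise is assumed. An example shows that deterministic stopping times do not suffice.

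## 1 Introduction

Mean field game (MFG) theory [13, 15] constructs approximate Nash equilibria of large stochastic games from strategies which use little information. LQG games with a major agent were introduced in [12]. Their standard solution requires a system of coupled Riccati equations to be solvable on the whole horizon [12, 16]. This is a real restriction, since LQG MFGs may have no solution even without a major agent [14, Section 7]. For nonlinear major-minor games, existence on arbitrary horizons is obtained in [8, 17] under monotonicity conditions and sufficiently strong noise in the major agent's dynamics.

MFGs of stopping without a major agent are treated in [2, 6], with simultaneous control in [9], and with exogenous common noise in [5, 10]. Interaction through the renormalized distribution of the remaining agents is studied in [3], for absorption at a boundary and bounded costs. Stopping by a major agent, and the resulting need for mixed strategies, is discussed in [1]. In discrete time, major-minor games on finite spaces are analyzed in [7], and [19] proves the existence of relaxed equilibria for a limiting major-minor game of stopping with a finite major state space and a compact minor state space.

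The closest work is that of Firoozi, Pakniyat and Caines [11], whose model is used here. Their $\epsilon$-Nash theorem has two substantial hypotheses. The first is a set of matrix equalities and definiteness conditions which select deterministic event times, so that each subpopulation quits at a single instant. The second is the unique solvability of the Riccati consistency equations. Their Nash inequality compares linear feedback controls in each discrete state, and does not cover a change of the event times. The conclusions of [11] ask for a theory in which agents quit individually and several subpopulations are allowed.

Relative to [11], Theorem 4 below makes the following advances.

- Both hypotheses are removed, for any finite horizon and possibly degenerate noise.
- The equilibrium withstands all square-integrable full-information deviations, including random switching and stopping times.
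- Minor agents quit individually, and any finite numbers of types and modes are allowed.

Section 5 shows that the second property cannot in general be achieved with deterministic stopping times. The generality has a price. The strategies are path dependent, are privately randomized, and depend on $\epsilon$. We do not obtain a Riccati representation, uniqueness, an exact equilibrium of the limiting game, or a convergence rate.

The proof has three main ingredients.

1. A minor agent's value never exceeds its exit cost. This gives a linear bound on its feedback, with a gain independent of the behaviour of all other agents (Lemma 2). The argument is a version of the classical gradient bound for nonnegative semiconcave functions, and it replaces Riccati solvability.
2. The average over the remaining agents is singular when few remain. Each agent therefore stays to the end with a small probability, in the spirit of Selten's trembles [18].
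3. The common information is made finite, as in [4]. Here that information is controlled by the major agent, which might exploit the discontinuities of a quantizer. Quantizing a projected innovation process rules this out.

Section 2 presents a single-agent result needed for the third ingredient. Section 3 formulates the game. Section 4 constructs the strategies and states the main theorem. Section 5 gives the example and Section 6 concludes. The longer proofs are in the appendices.

*Notation.* We write $|x|_P^2=x^\top Px$, $\|\phi\|_t=\sup_{s\le t}|\phi(s)|$ and $\|\phi\|=\|\phi\|_T$. The $L^2$ norm in time is $\|\cdot\|_2$. Constants $C$ depend only on the data of the problem, and so do functions $\varpi(h)$, which tend to zero with $h$. Both may change from line to line.

## 2 Single-Agent LQG Systems with Quantized Terminal Costs

On an interval $I=[s_0,s_1]$, let $B,R$ be bounded and $D$ square-integrable Borel matrix functions, with $R$ uniformly positive definite. A *control system* consists of a filtered probability space, a Wiener process $w$, and a progressive process $u$ with $\mathbb E\|u\|_2^2<\infty$. Put
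$$M(t)=\int_{s_0}^tD\,dw,\qquad e^u=\int_IBu\,dt+M(s_1),\qquad c(u)=\int_I|u|_R^2\,dt .$$
Let $S\subset\mathbb R^n$ be the range of $\int_I(BB^\top+DD^\top)dt$. It contains the ranges of $B(t)$ and $D(t)$ for almost every $t$, so $e^u\in S$. For bounded Borel $g$ on $S$ define
$$v(g)=\inf\mathbb E\,[c(u)+g(e^u)],\tag{1}$$
the infimum being over all control systems.

Fix an orthonormal basis of $S$ and a mesh $\eta>0$. Let $\lfloor e\rfloor$ be obtained by rounding each coordinate of $e$ down to $\eta\mathbb Z$. Let $\Gamma$ be the set of points having a coordinate in $\eta\mathbb Z$.

A *Lipschitz law* is a control $u(t)=a(t,M)$, where $a$ is bounded, Borel, non-anticipative, Lipschitz in the path $M$ uniformly in $t$, and zero for $t$ in a neighbourhood of $s_0$. It is *regular* if $\mathbb P(e^u\in\Gamma)=0$.

**Theorem 1 (Robustness of the Quantized Problem).**

(i) *For each $\bar g>0$ there is a function $\varpi_0$, with $\varpi_0(\varrho)\to0$ as $\varrho\to0$, such that*
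$$\mathbb E\Big[c(u)+g\Big(e^u+\int_I(B\alpha+D\gamma)dt\Big)\Big]\ge v(g)-\varpi_0(\varrho)$$
*for all Borel $g$ with $|g|\le\bar g$, all control systems, and all progressive $\alpha,\gamma$ with $\|\alpha\|_2,\|\gamma\|_2\le\varrho$ almost surely.*

(ii) *If $g$ is bounded and $g(e)=g(\lfloor e\rfloor)$ for all $e$, the infimum in (1) may be restricted to regular laws.*

*Proof.* See Appendix A.

## 3 Major-Minor Hybrid LQG Games

### 3.1 Problem Description

The major agent $\mathcal A_0$ has a finite, partially ordered set of modes $(\mathcal Q,\preceq)$ with least element $q_0$, and may only switch upwards. There are $N$ minor agents $\mathcal A_i$, of which $N_k$ have type $k\in\{1,\dots,K\}$. The model of [11] has $\mathcal Q=\{1\prec2\}$ and $K=2$.

Agent $\mathcal A_i$ quits at a time $\tau_i\le T$. The average of the agents present is
$$z^N(t)=\frac{\sum_{i=1}^Nx_i(t)\mathbf 1_{\{\tau_i\ge t\}}}{\sum_{i=1}^N\mathbf 1_{\{\tau_i\ge t\}}},\tag{2}$$
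with $z^N(t)=0$ if there are none. Exit costs are thus evaluated with the average before the exit.

### 3.2 Dynamics and Costs: Finite Population

All states lie in $\mathbb R^n$. With $q=q(t)$ the current mode, the major agent has dynamics and cost
$$dx_0=(A_0^qx_0+B_0^qu_0+F_0^qz^N)dt+D_0^qdw_0,\tag{3}$$
$$J_0^N=\mathbb E\Big[|x_0(T)|^2_{\bar P_0^{q(T)}}+\int_0^T\big(|x_0-H_0^qz^N|^2_{P_0^q}+|u_0|^2_{R_0^q}\big)dt\Big].\tag{4}$$
A minor agent of type $k$ has
$$dx_i=(A_kx_i+B_ku_i+G_kx_0+F_kz^N)dt+D_kdw_i,\tag{5}$$
$$J_i^N=\mathbb E\Big[|(x_i-H_1^kx_0-H_2^kz^N)(\tau_i)|^2_{\bar P_k(\tau_i)}+\int_0^{\tau_i}\big(|x_i-H_1^kx_0-H_2^kz^N|^2_{P_k}+|u_i|^2_{R_k}\big)dt\Big].\tag{6}$$
For convenience, (5) is continued after $\tau_i$ with $u_i=0$.

**Assumption 1.** The coefficients are Borel functions of time. The matrices $D_0^q,D_k$ are square integrable and all others are bounded. The matrices $R_k,\bar P_k,H_1^k,H_2^k$ are continuous.

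**Assumption 2 (Convexity).** The cost weights are symmetric and positive semidefinite, and $R_0^q,R_k\ge\nu I$ for some $\nu>0$.

**Assumption 3.** The filtration $(\mathcal F_t)$ satisfies the usual conditions, and $(\beta_0,w_0,\dots,w_N)$ is a standard $(\mathcal F_t)$-Wiener process. The initial states and the uniform random variables $\beta_1,\dots,\beta_N$ are $\mathcal F_0$-measurable and mutually independent. The initial states are square integrable. Their laws do not depend on $N$ and coincide within each type.

**Assumption 4.** $N_k/N\to\pi_k$ for every $k$.

The $\beta_i$ serve only for private randomization. Regarding the continuity in Assumption 1, we note that the stopping conditions of [11] involve the time derivative of the exit weight.

### 3.3 Admissible Inputs and Strategies

An *admissible input* is a pair $(u_0,q)$ for the major agent, or $(u_i,\tau_i)$ for a minor agent. Controls are $(\mathcal F_t)$-progressive with $\mathbb E\|u_i\|_2^2<\infty$. The mode process is adapted, right-continuous and nondecreasing, and $\tau_i$ is an $(\mathcal F_t)$-stopping time.

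A strategy profile $\mathcal U$ is *decentralized* if

- the major agent's input is a non-anticipative function of $(x_0,\beta_0)$, and
- each minor agent's input is a non-anticipative function of $(x_i,x_0,q,\beta_i)$, the function depending only on the type.

Define
$$\epsilon_N(\mathcal U)=\max_{0\le i\le N}\Big(J_i^N(\mathcal U)-\inf J_i^N(\,\cdot\,,\mathcal U_{-i})\Big).\tag{7}$$
The infimum is over all admissible inputs of $\mathcal A_i$, while the other agents keep their feedback strategies. The profile is an $\epsilon$-Nash equilibrium if $\epsilon_N(\mathcal U)\le\epsilon$.

## 4 Hybrid Mean Field Game Approach

The construction has two parameters, $\delta\in(0,1)$ and $h=T/L\le1/2$ with $L$ an integer. Put $t_j=jh$ and $I_j=(t_j,t_{j+1}]$.

### 4.1 Hybrid Evolution of the Mean Field

For an agent of type $k$, write $x_i=\xi_i+r_k^N$, where
$$d\xi_i=(A_k\xi_i+B_ku_i)dt+D_kdw_i,\qquad\xi_i(0)=x_i(0).\tag{8}$$
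The remainder $r_k^N$ is common to the type.

Consider bounded measurable paths $(q,m,\theta,U)$ with $\theta_k\ge0$ and $\sum_k\theta_k\le1$. Let the *extended state* $X=(x,r,z,\rho)=\mathcal S(q,m,\theta,U)$ solve
$$\begin{aligned}x(t)&=U(t)+\int_0^t(A_0^qx+F_0^qz)ds,& z&=m+\sum_k\theta_kr_k,\\ r_k(t)&=\int_0^t(A_kr_k+G_kx+F_kz)ds,&\rho_k&=H_1^kx+H_2^kz-r_k.\end{aligned}\tag{9}$$
Gronwall's inequality gives
$$\|X\|_t\le C(\|m\|_t+\|U\|_t),\tag{10}$$
$$\|X-X'\|_t\le C\Big(\|m-m'\|_t+\|U-U'\|_t+\big(\|\theta-\theta'\|_t+\mathrm{Leb}\{s\le t:q\ne q'\}\big)\|X'\|_t\Big).\tag{11}$$

In the finite game, $X^N=(x_0,r^N,z^N,\rho^N)$ equals $\mathcal S(q,m^N,\theta^N,U)$. Here $m^N$ is the average of the $\xi_i$ over the agents present and $\theta^N$ is the vector of their type proportions, both zero if nobody is present. The driving term is
$$U(t)=x_0(0)+\int_0^t(B_0^qu_0\,ds+D_0^q\,dw_0).$$
A minor agent then faces a tracking problem: $J_i^N=\mathcal L_k(u_i,\tau_i;\rho_k^N)$, where
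$$\mathcal L_k(u,\tau;\rho)=\mathbb E\Big[|\xi(\tau)-\rho(\tau)|^2_{\bar P_k(\tau)}+\int_0^\tau\big(|\xi-\rho|^2_{P_k}+|u|^2_{R_k}\big)dt\Big].\tag{12}$$
By Minkowski's inequality,
$$\big|\mathcal L_k(u,\tau;\rho)^{1/2}-\mathcal L_k(u,\tau;\rho')^{1/2}\big|\le C\big(\mathbb E\|\rho-\rho'\|^2\big)^{1/2}.\tag{13}$$

### 4.2 Discrete State Association

Let $\Pi^q(t)$ be the spectral projection of $\Xi=B_0^qB_0^{q\top}+D_0^qD_0^{q\top}$ onto its eigenvalues in $[h^2,\infty)$. Then, for every $b\in\mathbb R^n$,
$$|(I-\Pi^q)B_0^q|,\ |(I-\Pi^q)D_0^q|\le h,\qquad \Pi^qb=\Pi^qB_0^q\alpha+\Pi^qD_0^q\gamma,\quad|\alpha|,|\gamma|\le|b|/h,\tag{14}$$
with $\alpha=B_0^{q\top}\Xi^+\Pi^qb$ and $\gamma=D_0^{q\top}\Xi^+\Pi^qb$, where $\Xi^+$ is the pseudoinverse.

Apply Section 2 on $[t_j,t_{j+1}]$ with coefficients $(\Pi^qB_0^q,\Pi^qD_0^q,R_0^q)$ and mesh $h^2$. Denote the value (1) by $v_j^q$. With $\Lambda_j=h^{-j-1}$, put $Q^q_{j+1}(e)=\lfloor e\rfloor$ if $|\lfloor e\rfloor|\le\Lambda_{j+1}$, and $Q^q_{j+1}(e)=\dagger$ otherwise. The symbol $\dagger$ marks an overflow. Define $Q_0$ on $\mathbb R^n$ in the same way, using $\Lambda_0$.

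The discrete state on $I_j$ is a *history* $y^j=(y_0,\dots,y_j)$, with a recorded mode $q_j$ starting from $q_0$. The symbol $y_0$ is a value of $Q_0$, and the history is extended as follows.

- If $y_j=\dagger$, then $y_{j+1}=\dagger$ and $q_{j+1}=q_j$.
- Otherwise, either $y_{j+1}$ is a value of $Q^{q_j}_{j+1}$ and $q_{j+1}=q_j$, or $y_{j+1}$ is a mode strictly above $q_j$ and $q_{j+1}=y_{j+1}$.

There are finitely many histories. For $y=y^L$, let $t^\dagger$ be the first $t_j$ with $y_j=\dagger$, or $T$ if there is none. Let $\hat y_l=y_l$ if $y_l$ is a vector, and $\hat y_l=0$ otherwise. On $I_j$, and at $t=0$ with $j=0$, set
$$Y(t)=\sum_{l\le j}\hat y_l,\qquad q^y(t)=q_j.$$

A *candidate mean field* assigns to each $y^j$, $j<L$, a probability vector $\theta(y^j)$ and a function $m(\cdot,y^j)\in\mathcal M_j$. Here $\mathcal M_j$ is the finite-dimensional space spanned by the solutions on $I_j$ of $\dot\phi=A_k\phi+B_ka$, with $a$ constant and $k\le K$. At $t=0$ we set $\theta=\pi$ and let $m$ be the $\pi$-average of the initial means.

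Along a history $y$, a candidate gives paths $m^y,\theta^y$ and an extended state
$$X^y=(x^y,r^y,z^y,\rho^y)=\mathcal S(q^y,m^y,\theta^y,Y).$$
On $[0,t_{j+1}]$ these depend only on $y^j$.

### 4.3 Major Agent: Infinite Population

Fix a candidate. The major agent's state cost up to overflow is
$$\Psi(y)=\mathbf 1_{\{y_L\ne\dagger\}}|x^y(T)|^2_{\bar P_0^{q_L}}+\int_0^{t^\dagger}|x^y-H_0^{q^y}z^y|^2_{P_0^{q^y}}dt.$$
Put $V_L^0=\Psi$. If $y_j=\dagger$, put $V_j^0(y^j)=V^0_{j+1}(y^j,\dagger)$. Otherwise put
$$V_j^0(y^j)=v_j^{q_j}\big(f\circ Q^{q_j}_{j+1}\big),\qquad f(\ell)=\min\big\{V^0_{j+1}(y^j,y'):\ y'=\ell\ \text{ or }\ y'\succ q_j\big\}.\tag{15}$$

An *action* is a regular law together with a rule which, given the quantized outcome $\ell$, selects $y'=\ell$ or a mode $y'\succ q_j$. Its expected control cost plus continuation value is affine in the vector $V^0_{j+1}(y^j,\cdot)$. By Theorem 1(ii), the infimum over actions is (15), which is a Lipschitz function of that vector.

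For each action, the set of vectors at which it is suboptimal by less than $h^2$ is therefore open, and these sets cover the space. Fix a locally finite partition of unity subordinate to this cover. It defines a finitely supported lottery over $h^2$-optimal actions. The resulting law $p(\cdot\mid y^j)$ of the next symbol is continuous in the candidate. After overflow, $p$ is concentrated on $\dagger$.

The *ideal play* $(u_0^\circ,q^\circ,y^\circ)$ starts from $y_0^\circ=Q_0(x_0(0))$. On $I_j$, an action is drawn from the lottery, using the increment of $\beta_0$ over an initial subinterval on which all the laws in the lottery vanish. The chosen law is applied to
$$M_j(t)=\int_{t_j}^t\Pi^{q_j}D_0^{q_j}dw_0,$$
and a switch, if selected, takes place at $t_{j+1}$. After overflow the control is zero and there is no switch. Writing $\bar V^0=\mathbb EV_0^0(y_0^\circ)$ and summing over the periods, we have
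$$\mathbb E\Big[\Psi(y^\circ)+\int_0^T|u_0^\circ|^2_{R_0^{q^\circ}}dt\Big]\le\bar V^0+Th.\tag{16}$$

### 4.4 Minor Agents: Infinite Population

Let $\xi^{x,a}$ solve (8) on $I_j$ from $x$ with constant control $a$. Put $g_j^k(y^j,x)=|x-\rho_k^y(t_j)|^2_{\bar P_k(t_j)}$ and $V_L^k=g_L^k$. For $j<L$ define
$$\begin{aligned}W_j^k(y^j,x,a)&=\mathbb E\Big[\int_{I_j}\big(|\xi^{x,a}-\rho_k^y|^2_{P_k}+|a|^2_{R_k}\big)dt+\sum_{y'}p(y'\mid y^j)V^k_{j+1}\big(y^j,y',\xi^{x,a}(t_{j+1})\big)\Big],\\ V_j^k&=\min\big\{g_j^k,\ \inf_aW_j^k\big\}.\end{aligned}\tag{17}$$

**Lemma 2 (The Exit Option Bounds the Feedback Gain).** *Under Assumptions 1–2 there are $h_0\in(0,1/2]$ and $\kappa<\infty$, depending only on the data, with the following property. For $h\le h_0$ and every candidate, $V_j^k$ is unchanged if the infimum in (17) is restricted to*
$$|a|\le\kappa\,|x-\rho_k^y(t_j)|.$$
*Moreover, $V_j^k$ and $W_j^k$ are jointly continuous in the candidate and in $(x,a)$.*

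*Proof.* See Appendix B.

Let $\mathcal D$ be the disjoint union of a point "exit" and the closed unit ball of controls. A decision $\sigma$ in the ball stands for the control $a=\kappa|x-\rho_k^y(t_j)|\sigma$ on $I_j$. Its *gap* is $W_j^k-V_j^k$, and the gap of exit is $g_j^k-V_j^k$. By Lemma 2, the gap is continuous and its minimum over $\mathcal D$ is zero.

Each minor agent uses the following *decision rule*, with independent random choices generated from $\beta_i$.

- With probability $\delta$ the agent is an *anchor*: it uses zero control and stays until $T$.
- Otherwise, at each $t_j<T$ until it exits, it reads a fresh i.i.d. sequence $(\sigma_l,\upsilon_l)_{l\ge1}$. Here $\sigma_l$ has a fixed law with full support in $\mathcal D$, and $\upsilon_l$ is independent of $\sigma_l$ and uniform on $(0,h^2)$. The agent adopts the first $\sigma_l$ whose gap is smaller than $\upsilon_l$.

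The sequence is almost surely dense, so the search terminates for all $x$ simultaneously.

### 4.5 Consistency Equations and ε-Nash Equilibrium

Consider a generic agent whose type $\mathbf k$ has law $\pi$. Let $(\xi^y,u^y,\tau^y)$ be its trajectory when it applies the decision rule along a fixed history $y$, with $x=\xi^y(t_j)$. The consistency equations are
$$\theta_k(y^j)=\mathbb P(\mathbf k=k\mid\tau^y>t_j),\qquad m(t,y^j)=\mathbb E[\xi^y(t)\mid\tau^y>t_j],\quad t\in I_j.\tag{18}$$
They are imposed at every history, including those which the ideal play never reaches. The conditioning events have probability at least $\delta$.

Let $\zeta_i=|x_i(0)|+\|\int_0^\cdot D_kdw_i\|$, let $\zeta$ be this variable for the generic agent, and put
$$\lambda_\delta=1+\inf_{s\ge0}\Big\{s+\big(\delta^{-1}\mathbb E(\zeta-s)_+^2\big)^{1/2}\Big\}.$$
By the Cauchy–Schwarz inequality, $\mathbb E[\zeta\mid E]\le\lambda_\delta$ whenever $\mathbb P(E)\ge\delta$. Also $\limsup_{\delta\to0}\delta\lambda_\delta^2\le\mathbb E(\zeta-s)_+^2$ for every $s$, so $\delta\lambda_\delta^2\to0$.

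**Proposition 3 (Solvability of the Consistency Equations).** *Under Assumptions 1–4, for every $\delta\in(0,1)$ and $h\le h_0$, equations (18) have a solution such that, for all $y$ and $j$,*
$$\|m^y\|+\|X^y\|\le C(\lambda_\delta+\|Y\|),\qquad\sup_{s,t\in I_j}|\rho^y(t)-\rho^y(s)|\le\varpi(h)(\lambda_\delta+\|Y\|).\tag{19}$$

*Proof.* See Appendix B.

Fix such a solution. In the finite game, every agent computes a history $y^N$ from the observed $(x_0,q)$. It starts from $y_0=Q_0(x_0(0))$ and $\bar r(0)=0$, and on $I_j$ it solves
$$\begin{aligned}\dot{\bar r}_k&=A_k\bar r_k+G_kx_0+F_k\bar z,\qquad\bar z=m(\cdot,y^j)+\sum_k\theta_k(y^j)\bar r_k,\\ e_j(t)&=\int_{t_j}^t\Pi^{q_j}\big[dx_0-(A_0^{q_j}x_0+F_0^{q_j}\bar z)ds\big].\end{aligned}\tag{20}$$
Unless $y_j=\dagger$, the next symbol is
$$y_{j+1}=\begin{cases}q(t_{j+1})&\text{if }q(t_{j+1})\ne q_j,\\ Q^{q_j}_{j+1}(e_j(t_{j+1}))&\text{otherwise.}\end{cases}\tag{21}$$
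As long as the mode equals $q_j$, equation (3) gives
$$e_j(t)=\int_{t_j}^t\Pi^{q_j}(B_0^{q_j}u_0+b)ds+M_j(t),\qquad b:=F_0^{q_j}(z^N-\bar z).\tag{22}$$

The profile $\mathcal U^{\delta,h}$ is defined as follows.

- The major agent proceeds as in the ideal play, along $y^N$, with $M_j$ replaced by $e_j-\int_{t_j}^\cdot\Pi^{q_j}B_0^{q_j}u_0\,ds$.
- A minor agent of type $k$ applies the decision rule along $y^N$, with $x=x_i(t_j)-\bar r_k(t_j)$.

Since $\Pi^q$ is deterministic, a sufficiently fast approximation by step functions defines the integral in (20) as a single non-anticipative Borel functional, valid for all admissible inputs. The profile is thus decentralized, and it does not depend on $N$. On each $I_j$ the closed-loop equations, with or without a deviating agent, are Lipschitz integral equations with additive noise. Hence they have a unique adapted solution.

**Theorem 4 (ε-Nash Equilibrium with State-Dependent Switching and Stopping).** *Under Assumptions 1–4, for every $\delta\in(0,1)$,*
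$$\limsup_{h\to0}\ \limsup_{N\to\infty}\ \epsilon_N(\mathcal U^{\delta,h})\le C\delta\lambda_\delta^2,\tag{23}$$
*and the right-hand side tends to zero with $\delta$.*

*Consequently, for every $\epsilon>0$ there are a privately randomized decentralized profile $\mathcal U^\epsilon$, independent of $N$, and an integer $N(\epsilon)$ such that, for all $N\ge N(\epsilon)$ and $0\le i\le N$,*
$$J_i^N(\mathcal U^\epsilon)-\epsilon\le\inf J_i^N(\,\cdot\,,\mathcal U^\epsilon_{-i})\le J_i^N(\mathcal U^\epsilon).$$
*The infimum is over all admissible controls and switching or stopping times of $\mathcal A_i$.*

*Proof.* See Appendix C.

## 5 An Example

Take $T=1$ and one type of scalar minor agent, with
$$A=F=G=H_1=H_2=0,\qquad B=D=R=\bar P=1,\qquad P(t)=2t.$$
Let $x_i(0)$ equal $0$ with probability $1/2$ and $\pm x_*$ with probability $1/4$ each. The major agent is arbitrary.

**Proposition 5.** *If $x_*$ is large enough, there is $\epsilon_0>0$ such that, for every $N$, no profile in which some minor agent has a deterministic stopping time is an $\epsilon_0$-Nash equilibrium.*

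*Proof.* The least cost from $x$ with exit at time $s$ is $\phi(s)x^2+\psi(s)$. Here $\phi(s)=\Theta_s(0)$ and $\psi(s)=\int_0^s\Theta_s\,dt$, where $\dot\Theta_s=\Theta_s^2-2t$ and $\Theta_s(s)=1$. Both functions are continuous, $\phi(0)=1$, $\psi(0)=0$, and $\psi(s)>0$ for $s>0$. Using $u=-x$ in the noiseless problem gives
$$\phi(1/2)\le1+\int_0^{1/2}(2t-1)e^{-2t}dt<1.$$
For large $x_*$, the function $\Phi=x_*^2\phi+\psi$ is therefore not minimized at $0$.

Exit at a deterministic time $s$ costs at least $(\psi(s)+\Phi(s))/2$. An agent which exits immediately when $x_i(0)=0$, and otherwise at a minimizer of $\Phi$, can achieve the cost $\min\Phi/2$. The difference is continuous and strictly positive on $[0,1]$, so its minimum is positive. ∎

*Remark.* In this example the stopping function of [11, Section 2] is $H^\Delta(s)=2s-1$, which satisfies the sign conditions imposed there with stopping time $1/2$. These conditions alone therefore do not give optimality among all stopping times when noise is present. The reason is that Itô's formula contributes the running cost $\operatorname{tr}(D^\top\bar PD)$, which is not quadratic in the state. No result of [11] is used in our proofs.

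## 6 Conclusions

Under Assumptions 1–4, large major-minor hybrid LQG games have randomized decentralized $\epsilon$-Nash equilibria for every $\epsilon>0$. The option to quit supplies the a priori bound which makes a solvability hypothesis unnecessary. The construction is a finite-dimensional fixed point problem, but its dimension grows rapidly as $h\to0$, and no efficient algorithm is claimed. Convergence rates, and conditions under which one profile serves for all $\epsilon$, remain to be studied.

## Appendix A. Proof of Theorem 1

**(i)** Zero control gives $v(g)\le\bar g$, so we may assume $\mathbb Ec(u)\le2\bar g$. Let $u'$ equal $u$ until the accumulated control cost reaches $\Lambda=\varrho^{-1/2}$, and zero afterwards. The two controls differ with probability at most $2\bar g/\Lambda$. Hence replacing $u$ by $u'$ increases the left-hand side by at most $4\bar g^2/\Lambda$.

By Girsanov's theorem, $\tilde w=w+\int\gamma\,dt$ is a Wiener process under a measure $\tilde{\mathbb P}$ whose relative entropy with respect to $\mathbb P$ is at most $\varrho^2/2$. By Pinsker's inequality, the total variation distance is at most $\varrho/2$.

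Under $\tilde{\mathbb P}$, the control $u'+\alpha$ with noise $\tilde w$ has outcome $e'=e^{u'}+\int_I(B\alpha+D\gamma)dt$. Its cost is at most $c(u')+C(\varrho\sqrt\Lambda+\varrho^2)$. Therefore
$$v(g)\le\mathbb E[c(u')+g(e')]+\varrho(\Lambda+2\bar g)+C(\varrho\sqrt\Lambda+\varrho^2).$$
All the errors vanish with $\varrho$.

**(ii)** The case $S=\{0\}$ is trivial. Otherwise, let $v_{\rm Lip}\ge v$ denote the infimum over Lipschitz laws.

*Step 1: $v_{\rm Lip}=v$ for bounded upper semicontinuous terminal costs.* Suppose first that the terminal cost is bounded and Lipschitz. The criterion is then continuous in $u\in L^2(dt\otimes d\mathbb P)$. Adapted step processes with finitely many values, vanishing on the first subinterval, are dense among the controls.

For a fixed partition and a fixed finite set of values, backward induction on the partial sums of $e^u$ gives an optimal step control. Its values are Borel functions of $M$ at the preceding partition points. Approximating these functions in $L^2$ by bounded Lipschitz functions proves the claim in this case.

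A bounded upper semicontinuous function is a decreasing limit of bounded Lipschitz functions, and both infima commute with such limits.

*Step 2: $v_{\rm Lip}(g)=v(g)$.* Let $\mathbf 1$ be the sum of the basis vectors of $S$. For small $\iota>0$, the matrix $\int_{s_0+\iota}^{s_1}(BB^\top+DD^\top)dt$ still has range $S$, so it maps some vector $\vartheta$ to $\mathbf 1$. Put $(\alpha,\gamma)=(B^\top\vartheta,D^\top\vartheta)$ after $s_0+\iota$, and zero before. Then $\int_I(B\alpha+D\gamma)dt=\mathbf 1$.

Let $g^*$ equal $g$ off $\Gamma$ and $\sup g$ on $\Gamma$. This function is upper semicontinuous. For each $e$, we have $g^*(e+\varrho\mathbf 1)=g(e)$ for all small $\varrho>0$. Apply (i) to $g^*$ and $(\varrho\alpha,\varrho\gamma)$, and let $\varrho\to0$. Dominated convergence gives $v(g^*)\le v(g)$. Thus
$$v_{\rm Lip}(g)\le v_{\rm Lip}(g^*)=v(g^*)\le v(g).$$

*Step 3: regularity.* Given a Lipschitz law $a$, set
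$$M^\varrho=M-\varrho\int_{s_0}^\cdot D\gamma\,dt,\qquad a^\varrho(t,M)=a(t,M^\varrho)+\varrho\alpha(t).$$
This is a Lipschitz law, and its outcome is $e^{a^\varrho}(M)=e^a(M^\varrho)+\varrho\mathbf 1$.

By the Cameron–Martin theorem, the law of $M^\varrho$ is equivalent to that of $M$ and converges to it in total variation. Since $a$ is bounded and $g(e+\varrho\mathbf 1)\to g(e)$, the criterion of $a^\varrho$ converges to that of $a$ as $\varrho\downarrow0$.

Each coordinate of $e^a(M)$ has at most countably many atoms. So $\mathbb P(e^a(M)+\varrho\mathbf 1\in\Gamma)=0$ for all but countably many $\varrho$. For these $\varrho$, equivalence of the laws shows that $a^\varrho$ is regular. ∎

## Appendix B. Proofs of Lemma 2 and Proposition 3

### B.1 Proof of Lemma 2

Suppress $k$ and $y^j$, and write $W_j=\Sigma_j+\int_{I_j}|a|^2_{R_k}dt$. On $I_j$,
$$|\xi^{x,a}-\xi^{x',a'}|\le e^{Ch}(|x-x'|+Ch|a-a'|).$$
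If $\sqrt{V_{j+1}}$ is $\ell_{j+1}$-Lipschitz in $x$ at every history, Minkowski's inequality gives
$$\big|\sqrt{\Sigma_j(x,a)}-\sqrt{\Sigma_j(x',a')}\big|\le(Ch+\ell_{j+1}^2)^{1/2}e^{Ch}(|x-x'|+Ch|a-a'|).$$
Adding a nonnegative constant under the square root preserves a Lipschitz bound, and so does taking infima. Since $\sqrt{g_j}$ is $C$-Lipschitz, we may take
$$\ell_j^2=\max\{C,\ (Ch+\ell_{j+1}^2)e^{2Ch}\}.$$
As $Lh=T$, the $\ell_j$ are bounded in terms of the data. Consequently $\sqrt{\Sigma_j(x,0)}\le\sqrt{\Sigma_j(x,a)}+C_1h|a|$, with $C_1$ depending only on the data.

Suppose that $W_j(x,a)\le\min\{g_j(x),W_j(x,0)\}$. Then
$$\nu h|a|^2\le\Sigma_j(x,0)-\Sigma_j(x,a)\le2C_1h|a|\sqrt{g_j(x)}+C_1^2h^2|a|^2.$$
For $h\le\nu/(2C_1^2)$ this implies
$$|a|\le\frac{4C_1}{\nu}\sqrt{g_j(x)}\le\kappa|x-\rho_k^y(t_j)|.$$
Every control outside this ball is therefore strictly worse than exit or zero control.

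The paths $\rho^y$ and the kernel $p$ are continuous in the candidate. Continuity of $W_j$ and $V_j$ follows by backward induction, using $0\le V_{j+1}\le g_{j+1}$, dominated convergence, and compactness of the ball. ∎

### B.2 Two Properties of the Decision Rule

For offsets $o=(o_0,\dots,o_{L-1})$, let $(\xi^{y,o},u^{y,o},\tau^{y,o})$ be the trajectory of an agent which applies the rule along $y$ with $x=\xi(t_j)+o_j$.

**(a) Growth.** On $I_j$ we have $|u^{y,o}|\le\kappa(|\xi^{y,o}(t_j)|+|o_j|+|\rho^y(t_j)|)$. Hence, by Gronwall's inequality,
$$\|\xi^{y,o}\|_{t_{j+1}}\le C\Big(\zeta+h\sum_{l\le j}\big(|o_l|+|\rho^y(t_l)|\big)\Big).\tag{24}$$

**(b) Continuity.** Fix a candidate and $y$. Almost surely, the trajectory is continuous in the candidate and in $o$, at the given candidate and $o=0$, and $\tau^{y,o}$ is locally constant there.

To see this, note that $\xi^{y,0}(t_j)$ is independent of the sequence read at $t_j$. So almost surely no gap equals its threshold $\upsilon_l$. The accepted decision is then determined by finitely many strict inequalities between continuous functions, and is locally constant. Induction on $j$ proves (b).

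### B.3 Proof of Proposition 3

The right-hand sides of (18) define a map $(m,\theta)\mapsto(m',\theta')$. The noise on $I_j$ is centred and independent of the decisions up to $t_j$, so $m'(\cdot,y^j)\in\mathcal M_j$. The map is continuous by (a), (b), dominated convergence and $\mathbb P(\tau^y>t_j)\ge\delta$.

Put $n_j=\lambda_\delta+\|Y\|_{t_{j+1}}$, which depends only on $y^j$ and is nondecreasing in $j$. Consider the compact convex set of candidates satisfying
$$\sup_{I_j}|m(\cdot,y^j)|\le C_3e^{C_3t_j}n_j\quad\text{for all }y^j.$$
For such a candidate, (10) gives $|\rho^y(0)|\le Cn_j$ and
$$|\rho^y(t_l)|\le C(1+C_3e^{C_3t_{l-1}})n_j,\qquad1\le l\le j.$$
We also have $h\sum_{l=1}^jC_3e^{C_3t_{l-1}}\le e^{C_3t_j}$ and $\mathbb E[\zeta\mid\tau^y>t_j]\le\lambda_\delta$. Hence (24) yields
$$\sup_{I_j}|m'(\cdot,y^j)|\le C_2(1+e^{C_3t_j})n_j,$$
where $C_2$ depends only on the data. With $C_3=2C_2$ the set is invariant, and Brouwer's theorem gives a solution of (18).

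The first bound in (19) now follows from (10). By (a), $\|\xi^y\|+\|u^y\|\le C(\zeta+\lambda_\delta+\|Y\|)$. Equations (8), (9) and (18) then show that $m^y,x^y,r^y,z^y$ are Lipschitz on each $I_j$, with constant $C(\lambda_\delta+\|Y\|)$. Uniform continuity of $H_1^k$ and $H_2^k$ gives the second bound. ∎

## Appendix C. Proof of Theorem 4

Constants $C_\delta$ may depend on $\delta$, and constants $C_*$ on $(\delta,h)$. The symbol $o_h(1)$ denotes a quantity which vanishes as $h\to0$ for fixed $\delta$, uniformly in $N$ and in the inputs considered. The symbols $o_N(1)$ and $o_P(1)$ denote deterministic convergence and convergence in probability to zero as $N\to\infty$, for fixed $(\delta,h)$. We write $\operatorname{osc}_h$ for the modulus of continuity at scale $h$.

### Step 1. Reconstruction from the discrete state

Put
$$\zeta_0=|x_0(0)|+\sum_q\Big\|\int_0^\cdot D_0^qdw_0\Big\|,\qquad\omega_h=h+\sum_q\Big(\operatorname{osc}_h\int_0^\cdot D_0^qdw_0+\Big\|\int_0^\cdot(I-\Pi^q)D_0^qdw_0\Big\|\Big).$$
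By (14), Doob's inequality and dominated convergence, $\mathbb E\omega_h^2\to0$. There are fewer than $|\mathcal Q|$ switches, so $\|U\|\le C(\zeta_0+\|u_0\|_2)$.

Let $y$ be generated from any input $(u_0,q)$ through (21) and (22), with any perturbation $b$. On $\{y_0\ne\dagger\}$,
$$\|U-Y\|_{t^\dagger}\le C\big(\sqrt h\|u_0\|_2+\omega_h+\|b\|\big),\qquad\mathrm{Leb}\{t\le t^\dagger:q\ne q^y\}\le Ch.\tag{25}$$
Indeed, the modes can differ only in periods containing a switch, and $U(t)-Y(t)$ consists of three parts.

- The rounding errors total at most $C(L+1)h^2\le Ch$.
- There are at most $|\mathcal Q|$ increments of $U$ over the current period and the periods containing a switch. Each is bounded by $C(\sqrt h\|u_0\|_2+\omega_h)$.
- On the other completed periods the error is the integral of $(I-\Pi^q)(B_0^qu_0\,dt+D_0^qdw_0)-\Pi^qb\,dt$. These periods form at most $|\mathcal Q|$ intervals of constant mode, so (14) bounds their contribution by $C(h\|u_0\|_2+\omega_h+\|b\|)$.

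The path $Y$ is constant after $t^\dagger$, and vanishes if $y_0=\dagger$. With (19) we obtain, in all cases,
$$\|Y\|+\|X^y\|\le C\big(\lambda_\delta+\zeta_0+\|u_0\|_2+\omega_h+\|b\|\big).\tag{26}$$

### Step 2. Costs in the ideal play

Here $b=0$. Using zero control and no switching in (15), we get $\bar V^0\le C\lambda_\delta^2$ from (26). Let $Y^\circ$ and $U^\circ$ be the paths $Y$ and $U$ of the ideal play. By (16) and (26),
$$\mathbb E\big[\|u_0^\circ\|_2^2+\|Y^\circ\|^2+\|X^{y^\circ}\|^2\big]\le C\lambda_\delta^2.\tag{27}$$

Let $O=\{y_L^\circ=\dagger\}$. By Chebyshev's inequality, the first overflow occurs at index $j$ with probability at most $C\lambda_\delta^2/\Lambda_j^2$. On that event, $\|Y^\circ\|\le\sum_{l<j}\Lambda_l\le2h\Lambda_j$. Summing over $j$ and using (19) gives
$$\mathbb P(O)\le C_\delta h^2,\qquad\mathbb E\big[\mathbf 1_O\|X^{y^\circ}\|^2\big]\le C_\delta h.\tag{28}$$

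After overflow, $U^\circ$ moves only through the noise. Hence
$$\|U^\circ-Y^\circ\|\le C(\sqrt h\|u_0^\circ\|_2+\omega_h+\zeta_0\mathbf 1_O).$$
Define $X^\circ=\mathcal S(q^\circ,m^{y^\circ},\theta^{y^\circ},U^\circ)$. Since $q^\circ=q^{y^\circ}$ almost everywhere, (11) gives
$$\mathbb E\|X^\circ-X^{y^\circ}\|^2=o_h(1).\tag{29}$$
Let $J_0^\circ$ be the cost (4) evaluated on $(X^\circ,q^\circ,u_0^\circ)$. By (16) and (27)–(29),
$$J_0^\circ\le\bar V^0+o_h(1).\tag{30}$$

For a minor agent of type $k$, put $\bar V^k=\mathbb EV_0^k(y_0^\circ,x_i(0))$. This is at most $\mathbb Eg_0^k\le C$. Call an admissible input a *grid input* if its stopping time takes values in the grid and its control is constant and $\mathcal F_{t_j}$-measurable on each $I_j$.

Given $\mathcal F_{t_j}$, the symbol $y^\circ_{j+1}$ has law $p(\cdot\mid y^{\circ,j})$ and is independent of the increments of $w_i$ on $I_j$. Successive conditioning in (17) therefore gives
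$$\mathcal L_k(u,\tau;\rho_k^{y^\circ})\ge\bar V^k\quad\text{for every grid input.}\tag{31}$$

Now let $(u_i^\circ,\tau_i^\circ)$ be the input produced by the decision rule along $y^\circ$, with $x=\xi_i(t_j)$. A non-anchor takes at most $L$ decisions, each with gap less than $h^2$. Its expected cost against $\rho_k^{y^\circ}$ is thus at most $\bar V^k+Th$. An anchor's expected cost is at most $C\lambda_\delta^2$, by (27). The anchor lottery is independent of everything else, so (13) and (29) give
$$J_k^\circ:=\mathcal L_k(u_i^\circ,\tau_i^\circ;\rho_k^\circ)\le\bar V^k+C\delta\lambda_\delta^2+o_h(1).\tag{32}$$

### Step 3. Bounds in the finite population

Let $\Omega_N\in\mathcal F_0$ be the event that at least $\delta N/2+1$ of the variables $\beta_i$ designate anchors. It is independent of the initial states and noises, and $\mathbb P(\Omega_N^c)$ is exponentially small in $N$.

In Steps 3–5 we consider an arbitrary sequence of games in which at most one agent deviates from $\mathcal U^{\delta,h}$, using a control $u$ with $\mathbb E\|u\|_2^2\le C_\delta$. If this is a minor agent, we also suppose that $u=0$ on $\Omega_N^c$. Both restrictions are justified before they are used in Steps 6 and 7.

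Write $m,\theta$ for $m^{y^N},\theta^{y^N}$, and put $d=r^N-\bar r$. Then
$$\dot d_k=A_kd_k+F_k(z^N-\bar z),\qquad z^N-\bar z=m^N-m+\sum_k\theta_kd_k+\sum_k(\theta_k^N-\theta_k)r_k^N.$$
Consequently
$$\|d\|_t+\|z^N-\bar z\|_t\le C\big(\|m^N-m\|_t+\|\theta^N-\theta\|_t\|r^N\|_t\big).\tag{33}$$
There are finitely many histories, so $\|m^y\|+\|X^y\|\le C_*$. By (10) and (33), $\|d\|_t\le C_*(1+\|m^N\|_t+\|U\|)$.

A conforming agent of type $k$ has the trajectory of Section B.2 with $y=y^N$ and $o_j=d_k(t_j)$. Hence
$$\|\xi_i\|_{t_{j+1}}+\|u_i\|_{t_{j+1}}\le C_*(1+\zeta_i+\|d\|_{t_j}).\tag{34}$$
A deviating minor agent satisfies $\|\xi_i\|\le C(\zeta_i+\|u\|_2)$.

The average of the $\zeta_i$ over the agents present is at most
$$\bar\zeta_N=\Big(\frac2{\delta N}+\mathbf 1_{\Omega_N^c}\Big)\sum_{i=1}^N\zeta_i.$$
The variables $\bar\zeta_N^2$ are uniformly integrable. For the first term this follows from Jensen's inequality, and the second term has second moment at most $CN^2\mathbb P(\Omega_N^c)$.

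Averaging (34) over the agents present and using induction on $j$, we get
$$\|m^N\|+\|X^N\|+\|d\|\le C_*\big(1+\bar\zeta_N+\|U\|+\|u\|_2/N\big).\tag{35}$$
The right-hand side is bounded in $L^2$. If the major agent conforms, then $\|u_0\|\le C_*$, and the square of the right-hand side is uniformly integrable.

### Step 4. Law of large numbers

We claim that
$$\|m^N-m\|+\|\theta^N-\theta\|+\|d\|+\|z^N-\bar z\|=o_P(1).\tag{36}$$
At $t=0$ this is the weak law of large numbers. Suppose that it holds on $[0,t_j]$.

For $\varrho\le1$, define the universally measurable variables
$$\chi_i(\varrho)=\max_y\sup_{\max_l|o_l|\le\varrho}\Big(\|\xi_i^{y,o}-\xi_i^{y,0}\|+\|u_i^{y,o}-u_i^{y,0}\|+(1+\|\xi_i^{y,0}\|)\mathbf 1_{\{\tau_i^{y,o}\ne\tau_i^{y,0}\}}\Big).$$
Their laws depend only on the type. By (a) and (b) of Section B.2, they are bounded by $C_*(1+\zeta_i)$, and $\mathbb E\chi_i(\varrho)\to0$ as $\varrho\to0$.

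For $t\in I_j$, consider the sums
$$\frac1N\sum_i\xi_i(t)\mathbf 1_{\{\tau_i\ge t\}},\qquad\frac1N\sum_{i\text{ of type }k}\mathbf 1_{\{\tau_i\ge t\}}.$$
On $\{\|d\|_{t_j}\le\varrho\}$, replace each trajectory by $(\xi_i^{y,0},\tau_i^{y,0})$ with $y=y^N$. This changes the sums by at most $N^{-1}\sum_i\chi_i(\varrho)+o_P(1)$, uniformly in $t$. The last term accounts for a deviating minor agent.

For each fixed $y$, the new trajectories are i.i.d. within types. By the law of large numbers in $C([0,T];\mathbb R^n)$, the new sums converge uniformly, in probability, to
$$\mathbb E[\xi^y(t)\mathbf 1_{\{\tau^y>t_j\}}]\quad\text{and}\quad\mathbb P(\mathbf k=k,\ \tau^y>t_j).$$
This convergence holds simultaneously for the finitely many histories, and hence also at the random history $y^N$.

Let $N\to\infty$ and then $\varrho\to0$. Since $\mathbb P(\tau^y>t_j)\ge\delta$, equations (18) give the convergence of $m^N$ and $\theta^N$ on $I_j$. Inequalities (33) and (35) complete the induction.

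### Step 5. Convergence when the major agent conforms

Suppose that $y^N$ and $y^\circ$ agree up to index $j$, without overflow. The same action is then drawn in both plays. By (22), in the finite game it is applied to $M_j+\int_{t_j}^\cdot\Pi^{q_j}b\,ds$, and $\|b\|=o_P(1)$ by (36).

The law is Lipschitz, so the two controls and their outcomes differ by $o_P(1)$. It is regular, so the ideal outcome almost surely lies in the interior of a quantization cell. The next symbols therefore agree with probability tending to one. By induction,
$$\mathbb P(y^N\ne y^\circ)\to0,\qquad\|u_0-u_0^\circ\|+\|U-U^\circ\|=o_P(1).$$
On $\{y^N=y^\circ\}$ the mode processes also coincide. From (11), (36) and the uniform integrability in (35),
$$\mathbb E\|X^N-X^\circ\|^2\to0.\tag{37}$$

Suppose now that everybody conforms. On $\{y^N=y^\circ,\ \|d\|\le\varrho\}$, the variable $\chi_i(\varrho)$ bounds the difference between the actual and ideal trajectories of $\mathcal A_i$. The realized costs are uniformly integrable by (34) and (35). Hence, uniformly over the agents $i$ of type $k$,
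$$J_0^N(\mathcal U^{\delta,h})\to J_0^\circ,\qquad J_i^N(\mathcal U^{\delta,h})\to J_k^\circ.\tag{38}$$

Only deviations which lower the cost matter in (7). By (30), (32), (38) and Assumption 2, these satisfy $\mathbb E\|u\|_2^2\le C_\delta$ for small $h$ and large $N$. This justifies the first restriction in Step 3.

### Step 6. Deviation of a minor agent

Let an agent $\mathcal A_i$ of type $k$ use $(u,\tau)$, with $u=0$ after $\tau$. Replace this input by immediate exit on $\Omega_N^c$. This raises its cost by at most $C\,\mathbb P(\Omega_N^c)=o_N(1)$, which justifies the second restriction in Step 3. By (13), (29) and (37),
$$J_i^N\ge\mathcal L_k(u,\tau;\rho_k^{y^\circ})-o_h(1)-o_N(1).\tag{39}$$

Let $\tilde\tau$ be the first grid point not smaller than $\tau$. Let $\tilde u$ be zero on $I_0$, and equal on $I_j$, $j\ge1$, to the average of $u$ over $I_{j-1}$. Then $(\tilde u,\tilde\tau)$ is a grid input. Let $\tilde\xi$ solve (8) on $[0,T]$ with control $\tilde u$. By Jensen's inequality and uniform continuity of $R_k$,
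$$\int_0^T|\tilde u|^2_{R_k}dt\le\int_0^T|u|^2_{R_k}dt+\varpi(h)\|u\|_2^2.$$

Let $B_k^h$ be obtained by averaging $B_k$ over each period. For $t\in I_j$,
$$\Big|\int_0^tB_k(\tilde u-u)ds\Big|\le\Big|\int_0^{t_j}\big(B_k^h(s+h)-B_k(s)\big)u(s)ds\Big|+C\sqrt h\|u\|_2\le\varpi(h)\|u\|_2,$$
because $B_k^h(\cdot+h)-B_k\to0$ in $L^2$. Gronwall's inequality gives $\|\tilde\xi-\xi_i\|\le\varpi(h)\|u\|_2$.

Put $Z=\zeta_i+\|u\|_2+\lambda_\delta+\|Y^\circ\|$. Then $\mathbb EZ^2\le C_\delta$ and $\|\xi_i\|+\|\tilde\xi\|+\|\rho_k^{y^\circ}\|\le CZ$. The times $\tau$ and $\tilde\tau$ are either both zero or lie in the same $I_j$. Hence (8) and (19) give
$$\big|(\tilde\xi-\rho_k^{y^\circ})(\tilde\tau)-(\xi_i-\rho_k^{y^\circ})(\tau)\big|\le\varpi(h)Z+\operatorname{osc}_h\int_0^\cdot D_kdw_i.$$
The running state cost on $[\tau,\tilde\tau]$ is at most $ChZ^2$, and $\bar P_k$ is uniformly continuous. It follows that
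$$\mathcal L_k(\tilde u,\tilde\tau;\rho_k^{y^\circ})\le\mathcal L_k(u,\tau;\rho_k^{y^\circ})+o_h(1).$$
Combining this with (31) and (39), we obtain
$$J_i^N\ge\bar V^k-o_h(1)-o_N(1).\tag{40}$$

### Step 7. Deviation of the major agent

Let the major agent use $(u_0,q)$ with $\mathbb E\|u_0\|_2^2\le C_\delta$. Let $\Psi^N$ be its realized state cost in (4), including the terminal term. As before, we may assume $\mathbb E\Psi^N\le C_\delta$. By (36), $\|b\|=o_P(1)$.

If $y_0^N=\dagger$, then $\Psi(y^N)=0$. Otherwise the true and recorded modes differ before $t^\dagger$ on a set of measure at most $Ch$, and $q_L=q(T)$ when there is no overflow. Minkowski's inequality, followed by (11), (25), (26) and (36), gives
$$\begin{aligned}\sqrt{\Psi(y^N)}&\le\sqrt{\Psi^N}+C\|X^N-X^{y^N}\|_{t^\dagger}+C\sqrt h\,\|X^{y^N}\|\\&\le\sqrt{\Psi^N}+C\big(\sqrt h(\lambda_\delta+\zeta_0+\|u_0\|_2)+\omega_h\big)+o_P(1).\end{aligned}$$
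Since $\Psi\le C_*$, the last term may be truncated at a constant, and it then vanishes in $L^2$. Thus
$$\mathbb E\Psi(y^N)\le\mathbb E\Psi^N+o_h(1)+o_N(1).\tag{41}$$

Fix a history $y^j$ with $j<L$ and $y_j\ne\dagger$. Let $E\in\mathcal F_{t_j}$ be the event that $y^N$ passes through it. On $I_j$ put $u=u_0\mathbf 1_{\{q=q_j\}}$ and
$$e=\int_{I_j}\Pi^{q_j}(B_0^{q_j}u+b)dt+M_j(t_{j+1}).$$
On $E$, the next symbol is $Q^{q_j}_{j+1}(e)$ if there is no switch, and a mode above $q_j$ otherwise. In both cases, with $f$ as in (15),
$$\int_{I_j}|u_0|^2_{R_0^q}dt+V^0_{j+1}(y^{N,j+1})\ge\int_{I_j}|u|^2_{R_0^{q_j}}dt+f\big(Q^{q_j}_{j+1}(e)\big).$$

Replacing $b$ by $b\mathbf 1_{\{|b|\le\varrho\}}$ changes $e$ with probability $o_N(1)$. By (14), the truncated perturbation has the form required in Theorem 1(i), with $\|\alpha\|_2,\|\gamma\|_2\le\varrho/\sqrt h$. Apply that theorem under $\mathbb P(\cdot\mid E)$ whenever $\mathbb P(E)>0$. Letting $N\to\infty$ and then $\varrho\to0$, we get
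$$\mathbb E\Big[\mathbf 1_E\Big(\int_{I_j}|u_0|^2_{R_0^q}dt+V^0_{j+1}(y^{N,j+1})\Big)\Big]\ge\mathbb P(E)V_j^0(y^j)-o_N(1).$$
For $y_j=\dagger$ this inequality is immediate. Summing over the finitely many histories gives
$$\mathbb E\Big[\Psi(y^N)+\int_0^T|u_0|^2_{R_0^q}dt\Big]\ge\bar V^0-o_N(1).$$
Together with (41), this yields
$$J_0^N\ge\bar V^0-o_h(1)-o_N(1).\tag{42}$$

### Step 8. Conclusion

For each $N$, choose an agent and a deviation which does not raise its cost and whose gain is within $1/N$ of $\epsilon_N(\mathcal U^{\delta,h})$. It suffices to consider subsequences along which the agent is always the major agent, or always a minor agent of one type.

The conforming costs are bounded above by (30), (32) and (38). The deviating costs are bounded below by (40) and (42). Hence
$$\limsup_{N\to\infty}\epsilon_N(\mathcal U^{\delta,h})\le C\delta\lambda_\delta^2+o_h(1),$$
which proves (23). Given $\epsilon>0$, choose first $\delta$, then $h$, and then $N(\epsilon)$. ∎
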